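\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\wt}{\widetilde}

\begin{document}
\title{\normalsize\bfseries EXACT DISAGGREGATION OF SPATIAL COX PROCESSES\\ DRIVEN BY A CURVE--VALUED LOG--INTENSITY}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a spatial Cox process driven by a curve--valued log--intensity, when only the time and the region of each event are recorded. We prove that the regional intensity curves almost surely determine the log--intensity at every point inside every region. In the plane, three regions with non--collinear centroids are enough. A single region determines both the field and the study area up to an affine map. The model need not be known, Gaussian or Markov. The main assumption is that the curves have finite smoothness, with spatially correlated increments. It follows that the least--squares predictor of the continuous risk surface from regional counts is uniformly consistent as exposure and temporal resolution increase. At fixed exposure, lattice counts identify the spectral density operator on all of $\R^d$, without aliasing, and we construct a strongly consistent estimator.
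\end{abstract}

\section{Introduction}

Disease registers seldom release the location of a case. They report its date and the administrative region where it occurred, although risk varies continuously in space. The standard model for such variation is the log--Gaussian Cox process \cite{MSW,BD}, in which the events are Poisson given a random log--intensity. What regional data can tell about the log--intensity inside the regions is a basic question for this model.

Fr\'{\i}as, Torres-Signes and Ruiz--Medina \cite{FTR} take the log--intensity at each location to be a random curve, with values in a Hilbert space $\mathcal{H}$. They estimate its spectral density operator on $[-\pi,\pi]^d$ by a Whittle--type method, whose input is the log--intensity at the nodes of a grid. In their application this input is obtained by smoothing and interpolating the counts of 48 provinces. They close by proposing a spatially continuous version, with frequency domain $\R^d$. That version meets an obstacle: grid values and cell averages of a Gaussian field do not separate a frequency from its aliases (see, e.g., \cite{HS}).

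There is an extensive literature on fitting continuous models to regional counts, a task known as disaggregation. It includes log--normal approximations \cite{KW,JDG}, data augmentation \cite{Li,DMRT,TAS}, and recent computational developments \cite{Vil,RBS}. Accuracy below the regional scale has been assessed by simulation \cite{Ara,JDG}. We know of no earlier theorem showing that the continuous surface can be recovered while the regions stay fixed, or that its covariance is nonparametrically identified.

A related question arises in filtering without observation noise, where the quadratic variation of the observation carries further information on the state \cite{JL,CKX}. The closest result to ours is due to Crisan and Clark \cite{CC}. They show that a finite--dimensional Brownian motion can be recovered from a real--analytic function of it exactly when that function has no Euclidean symmetry. This applies to finite sums of exponentials. Assaad \cite{As} reconstructs symmetric tensors, and from them a geometry, from the law of one scalar process. In our problem the hidden state is a whole surface, its dynamics are unknown, and its path has to be recovered.

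This paper proves that the regional intensity curves determine the whole log--intensity (Theorem \ref{th1}). The proof has four steps. Iterated quadratic variations of the regional curves give countably many nonlinear functionals of the hidden surface. Their gradients almost surely embed the study area, and separate its unordered pairs of points. The functionals then determine the surface up to a relabelling of locations. Finally, any such relabelling is affine. Both the exponential link and the curve--valued nature of the field are needed (Example 3).

The paper is organized as follows. Section \ref{s2} introduces the aggregated process, states the reconstruction theorem and derives the consistency of least--squares prediction. Section \ref{s3} treats identification and estimation from lattice counts. Section \ref{s4} checks the assumptions for standard models, and Section \ref{s5} discusses what remains open. The four lemmas behind Theorem \ref{th1} are proved in the Appendix.

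\section{Aggregated Cox processes driven by a spatial $\mathcal{H}$--valued log--intensity}
\label{s2}

Let $\T=[0,1]$ and $\mathcal{H}=L^2(\T)$. A \emph{regional map} $(D;B_1,\dots,B_m)$ consists of the closure $D$ of a bounded connected open subset of $\R^d$, and a partition of $D$ into $m\geq1$ Borel sets of positive Lebesgue measure. Write $E=C(D)$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L^2(D)$. A kernel and its integral operator share the same symbol.

The log--intensity $X$ is a random element of $C(D\times\T)$. Its curves $X(x,\cdot)$ form an $\mathcal{H}$--valued random field, and $X_t=X(\cdot,t)\in E$ is the surface at time $t$. Given $X$, the events form a Poisson process on $D\times\T$ with intensity $\Lambda=\exp(X)$. Keeping only the time and region of each event leaves a Cox process with the \emph{regional intensity curves}
\[
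M_i(t)=\int_{B_i}\exp(X(x,t))\,dx,\qquad M=(M_1,\dots,M_m).
\]
Put $\Delta_hf(t)=f(t+h)-f(t)$, where $h\to0$ through the values $1/n$. We use two assumptions.

\medskip
\noindent\textbf{Assumption A1}. There are an integer $p\geq0$, numbers $a(h)>0$ with $h^2/a(h)\to0$, and kernels
\begin{equation}
C_t(x,y)=b_t(x)\,b_t(y)\,c_t(x-y),\qquad t\in\T,\label{ker}
\end{equation}
with the following properties.
\begin{itemize}
\item[(i)] The field $X$ has $p$, and the kernel has $p+1$, jointly continuous derivatives in $t$. For each $t$, the function $b_t>0$ is H\"older continuous on $D$, and $c_t$ is a H\"older continuous, strictly positive definite correlation function on $\R^d$.
\item[(ii)] Let $Z_h(t)=a(h)^{-1/2}\Delta_h\partial_t^pX_t$. For every compact interval $I\subset(0,1)$ and all $f,g\in L^2(D)$, we have $\int_I\|Z_h(t)\|^2dt=O_P(1)$ and
\[
\int_I\langle f,Z_h(t)\rangle\langle g,Z_h(t)\rangle\,dt\ \to_P\ \int_I\langle f,C_tg\rangle\,dt .
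\]
\end{itemize}

\noindent\textbf{Assumption A2}. For each $t\in(0,1)$, the surface $X_t$ has the law of a sum $Y+W$ of independent random elements of $E$, where $Y$ is centered Gaussian with full support.
\medskip

We call $X$ \emph{admissible} if it satisfies A1--A2, possibly conditionally on a random parameter $\vartheta$ on which $p$, $a$ and $C$ depend measurably. Hierarchical models with unknown mean, covariance and smoothness are thus included.

\begin{remark}\label{r1}
Assumption A1 concerns only the small--scale temporal increments, and $X$ itself need not be stationary. Assumption A2 holds if $X_t$ is Gaussian and its covariance has a spectral density $f\not\equiv0$. Indeed, the Fourier transform of a signed measure $\nu\neq0$ on $D$ is analytic, so $\int|\widehat\nu|^2f>0$. Hence no nonzero functional annihilates the support. The same argument shows that a correlation function with a spectral density is strictly positive definite.
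\end{remark}

A regional map is \emph{rigid} if the identity is the only affine bijection that preserves every $B_i$ up to null sets.

\begin{remark}\label{r2}
Such a bijection fixes the centroid of every region. The map is therefore rigid whenever the centroids do not lie in a hyperplane. A map with one region is rigid if $D$ has no affine symmetry.
\end{remark}

\begin{theorem}\label{th1}
Let $X$ and $\wt X$ be admissible log--intensities on regional maps $(D;B_1,\dots,B_m)$ and $(\wt D;\wt B_1,\dots,\wt B_m)$ in $\R^d$, with an arbitrary joint law.
\begin{itemize}
\item[(a)] Almost surely on the event $\{M=\wt M\}$, for every rational $t\in(0,1)$ there is an affine bijection $\sigma:D\to\wt D$ that sends each $B_i$ to $\wt B_i$ up to null sets and satisfies
\begin{equation}
\wt X(\sigma x,t)=X(x,t)-\log|\det\sigma|,\qquad x\in D.\label{aff}
\end{equation}
\item[(b)] If the two maps coincide and are rigid, then $P(M=\wt M,\ X\neq\wt X)=0$. Consequently $X$ is almost surely a measurable function of $M$, and
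\begin{equation}
d_{TV}\big(\mathrm{Law}(M),\mathrm{Law}(\wt M)\big)=d_{TV}\big(\mathrm{Law}(X),\mathrm{Law}(\wt X)\big).\label{tv}
\end{equation}
\end{itemize}
\end{theorem}

The affine ambiguity cannot be removed. For any affine bijection $\sigma$, formula (\ref{aff}) defines an admissible field on the image map with the same regional curves. In particular, rigidity is necessary in (b).

\begin{proof}
We first define the functionals to be observed. A \emph{word} is a formal expression built from the symbols $M_1,\dots,M_m$ with a binary operation $[\cdot,\cdot]$. Let $\mathcal{W}$ be the countable set of words and $\mathcal{A}$ its formal linear span, to which the operation extends bilinearly. Put $M_0=\sum_{i\geq1} M_i$.

Fix a kernel $C$ of the form (\ref{ker}). For $\xi\in E$ write $\mu(dx)=e^{\xi(x)}dx$. Elements of $\mathcal{A}$ are evaluated at $(C,\xi)$ by the rules
\[
M_i=\mu(B_i),\qquad [F,G]=\langle A_F,CA_G\rangle,
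\]
where $A_F$ represents the Fr\'echet derivative in $\xi$, that is, $\nabla F[e]=\langle A_F,e\rangle$. For instance, $[M_i,M_j]=\int_{B_i}\int_{B_j}C\,d\mu\,d\mu$. By induction, each word is a finite sum of integrals
\begin{equation}
\int_{D^n}\varphi(x_1,\dots,x_n)\,e^{\xi(x_1)+\dots+\xi(x_n)}\,dx_1\cdots dx_n,\label{form}
\end{equation}
where $\varphi$ is a product of factors $1_{B_i}(x_j)$ and $C(x_j,x_k)$. So words are smooth in $\xi$, and $A_F$ exists and is bounded. Define
\[
u_F=CA_F\in E,\qquad u=u_{M_0},\qquad U=(u_F)_{F\in\mathcal{W}}:D\to\R^{\mathcal{W}}.
\]
We say that $\xi$ is \emph{resolving} for $C$ if $u$ is constant on no ball in $D$, and
\begin{equation}
U(y_1)+U(y_2)=U(y_3)+U(y_4)\quad\Longrightarrow\quad\{y_1,y_2\}=\{y_3,y_4\}.\label{sidon}
\end{equation}
This is a countable intersection of open conditions on $(C,\xi)$, hence a Borel condition.

Let $F(t)$ be the value of the word $F$ at $(C_t,X_t)$. Lemma \ref{l1} gives
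\begin{equation}
\frac1{a(h)}\int_I\Delta_h\partial_t^pF(t)\;\Delta_h\partial_t^pG(t)\,dt\ \to\ \int_I[F,G](t)\,dt\label{qv}
\end{equation}
in probability given $\vartheta$, and therefore also unconditionally. Pass to a subsequence of $h$ along which (\ref{qv}) holds almost surely for both fields, all words, and all $I$ with rational endpoints. By Lemma \ref{l2} and A2, almost surely $X_t$ and $\wt X_t$ are resolving for $C_t$ and $\wt C_t$ at all rational $t\in(0,1)$. Fix an outcome with these properties and with $M=\wt M$.

At rational times $u\not\equiv0$, so $[M_0,M_0](t)>0$ because $C_t$ is positive semidefinite. The limit in (\ref{qv}) for $F=G=M_0$ is thus positive, for both fields. If $p<\wt p$, then $\partial_t^pM_0$ is continuously differentiable, and the left side is $O(h^2/a(h))\to0$, a contradiction. By symmetry $p=\wt p$. Comparing the two limits shows that $\wt a(h)/a(h)$ tends to some $\kappa\in(0,\infty)$. Words are homogeneous in the kernel, so we may replace $(\wt a,\wt C)$ by $(a,\kappa\wt C)$ without affecting (\ref{qv}) or the resolving property.

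Now, if $F$ and $G$ give the same curves for both fields, then so does $[F,G]$, by (\ref{qv}) and continuity. By induction all words agree at all times. At each rational time, Lemma \ref{l3} provides a homeomorphism $\sigma:D\to\wt D$ that preserves the kernels and the measures on each region. By Lemma \ref{l4} it is affine and satisfies (\ref{aff}). This proves (a).

On a rigid map $\sigma$ is the identity, so $X=\wt X$ by continuity in $t$. Apply this to two copies of $X$ that are conditionally independent given $M$. They coincide almost surely, so the conditional law of $X$ given $M$ is a point mass. For (\ref{tv}), take a maximal coupling of $M$ and $\wt M$, and draw $X$ and $\wt X$ from their conditional laws. Then $P(X\neq\wt X)=P(M\neq\wt M)$, which gives one inequality. The other holds because $M$ is a function of $X$.
\end{proof}

\subsection{Least--squares prediction from regional counts}

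Let the process with \emph{exposure} $n$ be the superposition of $n$ conditionally independent copies of the events, so that its intensity is $n\Lambda$. Let $\ell_n\uparrow\infty$ be integers, growing as slowly as desired. The data $\mathcal{D}_n$ are the numbers of events in each region and each dyadic time interval of length $2^{-\ell_n}$. The regions do not change with $n$.

\begin{theorem}\label{th2}
Let $X$ be admissible on a rigid regional map. Almost surely, the conditional law of $X$ given $\mathcal{D}_n$ converges weakly on $C(D\times\T)$ to the point mass at $X$. If $\E\sup\Lambda<\infty$, as in the Gaussian case, the predictor $\widehat\Lambda_n=\E[\Lambda\mid\mathcal{D}_n]$ satisfies
\[
\sup_{x\in D,\ t\in\T}\big|\widehat\Lambda_n(x,t)-\Lambda(x,t)\big|\to0\qquad\mbox{almost surely and in mean.}
\]
\end{theorem}

\begin{proof}
Let $\mathcal{G}_n$ be generated by the same counts, recorded separately for each of the $n$ copies. Given $X$ and $\mathcal{D}_n$, the counts are split among the copies by multinomial laws that do not involve $X$. Hence $X$ has the same conditional law given $\mathcal{G}_n$ as given $\mathcal{D}_n$.

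The $\mathcal{G}_n$ increase. By the strong law of large numbers, their limit determines the integrals of $M$ over dyadic intervals, hence $M$, and hence $X$ by Theorem \ref{th1}(b). Both claims now follow from L\'evy's martingale convergence theorem. It is applied to a countable convergence--determining family of bounded functions of $X$, and to the Bochner integrable element $\Lambda$ of $C(D\times\T)$.
\end{proof}

This last step is Doob's consistency argument. In a hierarchical model the conclusion holds for almost every $\vartheta$ under the prior.

\section{Strong--consistent estimation of the spatial functional correlation structure from lattice counts}
\label{s3}

We now keep the exposure equal to one and let the study area grow. Let $X$ be a continuous field on $\R^d\times\T$, stationary in space. The regions are the cells $B_z=z+[0,1)^d$, $z\in\Z^d$, and the \emph{lattice counts} are the counting processes in time of these cells. We call $X$ admissible if it is admissible on every cube $[0,n]^d$. When they exist, the covariance operators of the curves and their spectral density operator are related by
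\[
\mathcal{R}_x=\mathrm{Cov}\big(X(x,\cdot),X(0,\cdot)\big)=\int_{\R^d}e^{i\omega\cdot x}\,\mathcal{F}_\omega\,d\omega,\qquad x\in\R^d .
\]
Consider a family $\{P_\theta,\ \theta\in\Theta\}$ of laws of $X$, and the following conditions.

\medskip
\noindent(C1) Each $P_\theta$ is admissible, spatially stationary, and ergodic under the translations of $\Z^d$.

\noindent(C2) $\Theta$ is a compact metric space, and $\theta\mapsto P_\theta$ is injective and weakly continuous for the locally uniform topology.

\noindent(C3) $\Theta\subset\R^q$ and each $P_\theta$ is Gaussian. The mean and the covariance $K_\theta$ have jointly continuous first derivatives in $\theta\in\mathrm{Int}(\Theta)$, and
\[
\sum_{z\in\Z^d}\ \sup\big\{|K_\theta(x,s;y,t)|:\ x\in B_0,\ y\in B_z,\ s,t\in\T\big\}<\infty .
\]

\begin{remark}
Condition (C2) asks only that different parameters give different \emph{latent} fields. The space $\Theta$ may be infinite--dimensional. In Example 1 below it may consist of all spatial covariances whose spectral density lies between two fixed positive multiples of a Mat\'ern density. Condition (C3) is used only for the rate.
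\end{remark}

Our estimator uses the frequencies of empty sets. List as $H_1,H_2,\dots$ all finite unions of sets $B_z\times I$, where $z$ has nonnegative coordinates and $I\subset\T$ is an interval with rational endpoints. Allowing repetitions, we may assume $H_j\subset[0,j)^d\times\T$. The probability that $H_j$ contains no event is
\[
v_j(\theta)=\E_\theta\exp\Big(-\int_{H_j}\Lambda\Big).
\]
Suppose that the $\N=n^d$ cells of $[0,n)^d$ are observed. Let $\widehat v_j$ be the proportion of $z\in\{0,\dots,n-j\}^d$ for which the translate $H_j+z$ contains no event. Let $\widehat\theta_\N$ be a measurable minimizer of
\[
L_\N(\theta)=\sum_{j\leq n/2}2^{-j}\big(\widehat v_j-v_j(\theta)\big)^2 .
\]

\begin{theorem}\label{th3}
\begin{itemize}
\item[(a)] Two admissible, spatially stationary log--intensities whose lattice counts have the same law are equal in law. In particular, they have the same $\mathcal{R}_x$ for every $x\in\R^d$, and the same $\mathcal{F}_\omega$ for almost every $\omega\in\R^d$.
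\item[(b)] Under (C1)--(C2), $\widehat\theta_\N\to\theta_0$ almost surely, for every true value $\theta_0\in\Theta$.
\item[(c)] Under (C1)--(C3), $\widehat\theta_\N-\theta_0=O_P(\N^{-1/2})$ for every $\theta_0$ in an open dense subset of $\mathrm{Int}(\Theta)$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) The law of a Cox process determines the law of its directing measure \cite[Chapter 12]{Kal}, and so the law of the continuous curves $M_z$. For $n\geq2$, the cube $[0,n]^d$ divided into cells is rigid by Remark \ref{r2}. By (\ref{tv}) the two fields have the same law on every such cube, and by stationarity on $\R^d\times\T$.

(b) The events can be constructed equivariantly from $X$ and an independent homogeneous Poisson process on $\R^d\times\T\times\R_+$. The latter is mixing, so the lattice counts are ergodic. Hence $\widehat v_j\to v_j(\theta_0)$ almost surely for each $j$, and $L_\N$ converges uniformly to the continuous function
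\[
L(\theta)=\sum_{j\geq1}2^{-j}\big(v_j(\theta_0)-v_j(\theta)\big)^2 .
\]
The lattice counts form a simple point process on $\Z^d\times\T$, so their law is determined by the void probabilities \cite[Chapter 12]{Kal}. By stationarity, (a) and (C2), $L$ vanishes only at $\theta_0$. Compactness of $\Theta$ gives the claim.

(c) Put $S=\int_{H_j}e^X$ and $f(X)=e^{-S}$. The first two derivatives of $f$ are measures with total variation at most $Se^{-S}\leq1$ and $(S+S^2)e^{-S}\leq1$. Let $\delta_1$ and $\delta_2$ be the differences of the means and of the covariances at $\theta'$ and $\theta$. Gaussian integration by parts gives
\[
v_j(\theta')-v_j(\theta)=\int_0^1\E\Big(\nabla f(X^r)[\delta_1]+\tfrac12\nabla^2f(X^r)[\delta_2]\Big)dr,
\]
where $X^r$ is Gaussian with linearly interpolated mean and covariance. By (C2)--(C3), each $v_j$ is therefore continuously differentiable.

The set $\Theta^*$ on which the gradients of the $v_j$ span $\R^q$ is open. If it missed an open set, their rank would be a constant $r<q$ on a smaller one. All the $v_j$ would then be locally constant on the level manifolds of $r$ of them, which contradicts the injectivity found in (b). So $\Theta^*$ is dense.

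Let $\theta_0\in\Theta^*$. Then finitely many $v_j$ form a coordinate system near $\theta_0$. By (b) and the inequality $L_\N(\widehat\theta_\N)\leq L_\N(\theta_0)$, eventually
\[
|\widehat\theta_\N-\theta_0|^2\leq c\sum_{j\leq n/2}2^{-j}\big(v_j(\widehat\theta_\N)-v_j(\theta_0)\big)^2\leq4c\,L_\N(\theta_0)
\]
for a constant $c$. If $H_j$ and $H_j+z$ are disjoint, the covariance of their void indicators is $\mathrm{Cov}(f(X),f_z(X))$, where $f_z$ is the translate of $f$. By the Gaussian covariance identity it equals $\int_0^1\E\,(\nabla f(X)\otimes\nabla f_z(X'_r))[K_{\theta_0}]\,dr$, where $X'_r$ is a copy of $X$ having correlation $r$ with it. So it is bounded by the supremum of $|K_{\theta_0}|$ on $H_j\times(H_j+z)$. By (C3), $\mathrm{Var}(\widehat v_j)=O(j^{2d}/\N)$ uniformly in $j\leq n/2$. Since $\widehat v_j$ is unbiased, $\E L_\N(\theta_0)=O(1/\N)$.
\end{proof}

For Gaussian families, weak convergence implies convergence of covariances. The plug--in estimator $\exp(K_{\widehat\theta_\N})$ of the pair correlation function is then strongly consistent at every lag, including lags shorter than a cell.

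\section{Examples}
\label{s4}

For Gaussian fields, A1(ii) can be read from the covariance. Suppose that A1(i) holds and that the mean has $p+1$ continuous derivatives in $t$. Then $\E Z_h\to0$ uniformly. It suffices that $\mathrm{Cov}(Z_h(s)(x),Z_h(t)(y))$ be uniformly bounded and converge pointwise to
\begin{equation}
C_t(x,y)\,1_{\{s=t\}},\qquad s,t\in(0,1).\label{crit}
\end{equation}
Indeed, $\E\int_I\|Z_h\|^2dt$ is then bounded. By dominated convergence the mean of the quadratic form in A1(ii) has the right limit. By Isserlis' formula its variance is an integral over $I\times I$ of a bounded function that tends to zero off the diagonal, so the variance tends to zero.

In Examples 1 and 2, path regularity follows from Kolmogorov's criterion, and A2 from Remark \ref{r1}. One may add to either field any independent random field with $p+1$ continuous derivatives in $t$, without affecting A1--A2. This covers unknown continuous population offsets, covariate effects and non--Gaussian heterogeneity.

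\medskip
\noindent\emph{Example 1}. Let $X$ be centered Gaussian with covariance $c(x-y)r(s-t)$, where $c$ is a H\"older continuous correlation function with a spectral density. Let $r$ be a Mat\'ern covariance of any smoothness $\nu>0$. The case $\nu=1/2$ is the model of \cite{BD}, which is fitted to regional counts in \cite{TAS}. Take
\[
p=\lceil\nu\rceil-1,\qquad r_p=(-1)^pr^{(2p)},\qquad a(h)=2\big(r_p(0)-r_p(h)\big).
\]
Then $a(h)$ has order $h^{2(\nu-p)}$, or $h^2\log(1/h)$ if $\nu$ is an integer. The covariance of $Z_h$ equals $c(x-y)$ for $s=t$, and so is bounded by one everywhere. For $s\neq t$ it is $O(h^2/a(h))$, because $r_p$ is smooth away from zero. Thus (\ref{crit}) holds.

Separability is not needed. For $0<\alpha<1$, consider the Gneiting covariance \cite{Gn}
\[
(1+|s-t|^{2\alpha})^{-d/2}\exp\big(-|x-y|^2/(1+|s-t|^{2\alpha})\big).
\]
The same argument applies with $p=0$, $a(h)=d\,h^{2\alpha}$ and $c(x)=(1-2|x|^2/d)e^{-|x|^2}$. This $c$ has spectral density proportional to $|\omega|^2e^{-|\omega|^2/4}$.

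\medskip
\noindent\emph{Example 2}. As in \cite{FTR}, expand the curves in the eigenfunctions of the Dirichlet Laplacian:
\[
X(x,t)=\sum_{k\geq1}k^{-\alpha-1/2}\,Y_k(x)\sin(\pi kt),\qquad0<\alpha<1 .
\]
The $Y_k$ are independent centered stationary Gaussian fields of unit variance. Their correlation functions $c_k$ are uniformly H\"older continuous and converge uniformly to $c$, and $c_1$ and $c$ have spectral densities. Put $\beta_k=2k^{-2\alpha-1}\sin^2(\pi kh/2)$, $p=0$ and $a(h)=\sum_k\beta_k\asymp h^{2\alpha}$. The covariance of $Z_h$ is
\[
\frac1{a(h)}\sum_{k\geq1}\beta_k\,c_k(x-y)\big[\cos\pi k(s-t)+\cos\pi k(s+t+h)\big].
\]
Each fixed term is $o(1)$, so $c_k$ may be replaced by $c$. The sequence $(\beta_k)$ has total variation $O(h^{1+2\alpha}+h^2\log(1/h))=o(a(h))$. Summation by parts removes the oscillating sums and gives (\ref{crit}).

\medskip
\noindent\emph{Example 3}. We give two cases in which the conclusions fail. First, let $X(x,t)=Y(x)+Z(t)$, where $Y$ is Gaussian with full support and $Z$ is an independent Brownian motion. The kernel is $C_t\equiv1$, which is not strictly positive definite. The regional curves depend on $Y$ only through the $m$ numbers $\int_{B_i}e^Y$, and do not determine it.

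Second, replace $M_z(t)$ by $\exp(\int_{B_z}X(x,t)dx)$, which is the type of approximation used in \cite{JDG}. In the separable model of Example 1, let the spatial spectral density $f$ be positive and continuous. The law of the counts then depends on $f$ only through
\[
\sum_{k\in\Z^d}\big|\widehat{1_{B_0}}(\omega+2\pi k)\big|^2f(\omega+2\pi k).
\]
One can lower $f$ on a small symmetric frequency band and compensate on an alias of that band. So Theorem \ref{th3}(a) is false for the approximate model, although it holds for the exact one.

\section{Concluding remarks}
\label{s5}

Under A1--A2, and on a rigid map, integrating the intensity over regions loses no information on the log--intensity. The spatially continuous model proposed in \cite{FTR} is then identified by lattice counts, and can be estimated without observing or interpolating the latent curves.

Several questions remain open. Theorem \ref{th2} gives no rate. We expect the rate to be slow, since the reconstruction uses quadratic variations of unbounded depth, and we make no claim about accuracy at realistic exposures. The results need exact event times or shrinking time intervals. Assumption A1 excludes curves that are infinitely smooth. It also excludes fields whose temporal increments become spatially uncorrelated, such as Mat\'ern fields that are isotropic in space--time. Finally, we do not know whether Theorem \ref{th3}(c) extends to every point at which the latent model is regularly parametrized.

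\section*{Appendix. Lemmas for the proof of Theorem \ref{th1}}

We keep the notation of the proof of Theorem \ref{th1}. In Lemmas \ref{l2}--\ref{l4} time is fixed, the kernels have the form (\ref{ker}) with the properties in A1(i), and $C_x=C(x,\cdot)$. Note that
\[
u_F(x)=\nabla F[C_x],\qquad[G,F]=\nabla G[u_F].
\]

\begin{lemma}\label{l1}
Under A1, (\ref{qv}) holds in probability for all words $F,G$ and all compact intervals $I\subset(0,1)$.
\end{lemma}

\begin{proof}
Let $A_F(t)$ be $A_F$ evaluated at $(C_t,X_t)$. By (\ref{form}) it is continuous in $t$ for the supremum norm, and continuously differentiable if $p\geq1$.

If $p\geq1$, then $\partial_t^pF(t)-\langle A_F(t),\partial_t^pX_t\rangle$ involves at most $p-1$ derivatives of $X$ and $p$ derivatives of $C$. It is therefore continuously differentiable, and
\[
\Delta_h\partial_t^pF(t)=\langle A_F(t),\Delta_h\partial_t^pX_t\rangle+O(h).
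\]
If $p=0$, expanding the exponential in (\ref{form}) gives the same formula with the further error $O(\|\Delta_hX_t\|^2)$, where $\sup_t\|\Delta_hX_t\|\to0$. In both cases, pathwise and uniformly on $I$,
\[
a(h)^{-1/2}\Delta_h\partial_t^pF(t)=\langle A_F(t),Z_h(t)\rangle+o(1)\,(1+\|Z_h(t)\|).
\]
Since $\int_I\|Z_h\|^2dt=O_P(1)$, it remains to show that $R_h(A_F,A_G)\to_P0$, where
\[
R_h(A,A')=\int_I\Big(\langle A(t),Z_h(t)\rangle\langle A'(t),Z_h(t)\rangle-\langle A(t),C_tA'(t)\rangle\Big)dt .
\]
Suppose first that $A$ and $A'$ are constant on the pieces of a fixed finite partition of $I$, with values in a fixed finite--dimensional subspace. Then $R_h(A,A')\to_P0$ by A1(ii) and bilinearity, even if the coefficients are random. Refining the partition and enlarging the subspace, such functions approximate $A_F$ and $A_G$ almost surely in the norm $\sup_t\|\cdot\|$. The bilinear form $R_h$ has norm $O_P(1)$ for this norm, which completes the proof.
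\end{proof}

The dimension count in Step 1 of the next proof is of the kind used for generic embeddings in \cite{SYC}. Step 3 supplies the infinite rank that it requires.

\begin{lemma}\label{l2}
If $Y$ is centered Gaussian with full support in $E$, and $\eta\in E$, then $Y+\eta$ is almost surely resolving for $C$.
\end{lemma}

\begin{proof}
\emph{Step 1: a null set criterion}. Let $Q\subset\R^k$ be locally compact. Let $\Phi:E\times Q\to\R^r$ and its $\xi$--derivative be jointly continuous. Let $\Phi$ be $\gamma$--H\"older in its second argument, locally uniformly, with $r\gamma>k$. Suppose that $\nabla\Phi(\xi_0,y_0)$ maps $E$ onto $\R^r$. We claim that there are a closed ball $\mathcal{U}$ around $\xi_0$ and a compact neighborhood $\mathcal{V}$ of $y_0$ such that $Y+\eta$ almost surely avoids the closed set
\[
\mathcal{Z}=\{\xi\in\mathcal{U}:\ \Phi(\xi,y)=0\mbox{ for some }y\in\mathcal{V}\}.
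\]

The support of $Y$ is the closure of its Cameron--Martin space \cite[Theorem 3.6.1]{Bog}. So that space contains orthonormal vectors $e_1,\dots,e_r$ on whose span $\nabla\Phi(\xi_0,y_0)$ is invertible. Write $Y+\eta=Y'+s\cdot e$, where $s$ is standard normal in $\R^r$ and independent of $Y'$. Fix $Y'$, and suppose that $\xi=Y'+s\cdot e$ and $\xi'=Y'+s'\cdot e$ lie in $\mathcal{U}$, with $\Phi(\xi,y)=\Phi(\xi',y')=0$ and $y,y'\in\mathcal{V}$. If $\mathcal{U}$ and $\mathcal{V}$ are small, continuity of the derivative gives constants $c',c''>0$ with
\[
c'|s-s'|\leq|\Phi(\xi,y)-\Phi(\xi',y)|=|\Phi(\xi',y')-\Phi(\xi',y)|\leq c''|y-y'|^\gamma .
\]
Thus $\{s:Y'+s\cdot e\in\mathcal{Z}\}$ is a $\gamma$--H\"older image of a subset of $\R^k$. Its Hausdorff dimension is at most $k/\gamma<r$, so it is Lebesgue null. Fubini's theorem proves the claim.

\emph{Step 2: $u$ is constant on no ball}. For $x\neq x'$, the function $\xi\mapsto u(x)-u(x')=\int(C_x-C_{x'})\,d\mu$ has a nonzero derivative everywhere. Apply Step 1 with $k=0$ and $r=1$, and cover $E$ by countably many balls. This shows that $u(x)\neq u(x')$ almost surely. Letting $x,x'$ run over a countable dense set, we find that $Y+\eta$ lies almost surely in
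\[
E_0=\{\xi:\ u\mbox{ is constant on no ball in }D\}.
\]

\emph{Step 3: infinite rank}. Let $Q=\{y\in D^4:\{y_1,y_2\}\neq\{y_3,y_4\}\}$. For $y\in Q$ put
\[
\lambda=\delta_{y_1}+\delta_{y_2}-\delta_{y_3}-\delta_{y_4},\qquad w=\int C_x\,\lambda(dx),\qquad\Phi_F(\xi,y)=\int u_F\,d\lambda=\nabla F[w].
\]
Strict positive definiteness gives $w\neq0$. Fix $(\xi,y)\in E_0\times Q$. We show that the derivatives $\nabla\Phi_F=\nabla^2F[w,\cdot\,]$, $F\in\mathcal{A}$, span an infinite--dimensional space.

By identity (\ref{mom1}) below, whose proof is purely algebraic, $F_f=\int f(u)\,d\mu$ is the value of an element of $\mathcal{A}$ for every polynomial $f$. Write $Tg=\int C_x\,g(x)\mu(dx)$. Then $T$ is symmetric on $L^2(\mu)$, and $\nabla u[e]=Te$, $\nabla^2u[w,e]=T(we)$. Hence
\[
\nabla F_f[w]=\int\big(wf(u)+f'(u)Tw\big)d\mu .
\]
A second differentiation gives $\nabla^2F_f[w,e]=\int e\,g_f\,d\mu$, where
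\begin{equation}
g_f=f'(u)\,Tw+\Big\{wf(u)+w\,T(f'(u))+T(wf'(u))+T\big(f''(u)\,Tw\big)\Big\}.\label{gf}
\end{equation}
Suppose that all the $g_f$ lie in a finite--dimensional subspace of $E$. By polynomial approximation, the same holds for all $f\in C^2(\R)$.

Since $\int Tw\,d\lambda=\int w^2d\mu>0$, there is a closed ball $O\subset D$ on which $Tw$ does not vanish. As $\xi\in E_0$, the interval $J=u(O)$ has positive length $|J|$. Divide it into $n$ equal parts. The interior $J_n$ of one of them satisfies $\mu(u\in J_n)\leq\mu(D)/n$. Choose $f_n\in C^2(\R)$ such that $f_n=0$ to the left of $J_n$, $f_n'=1$ to the right of $J_n$, and $0\leq f_n''\leq2n/|J|$. Then $0\leq f_n'\leq1$ and
\[
\int f_n''(u)\,d\mu\leq2\mu(D)/|J|.
\]

The operator $T$ maps bounded sets of $L^1(\mu)$ to bounded equicontinuous sets. So the terms in braces in (\ref{gf}), for $f=f_n$, form a bounded equicontinuous sequence. The $g_{f_n}$ are then bounded in a finite--dimensional space, and so are also equicontinuous. It follows that the functions $f_n'(u)$ are equicontinuous on $O$.

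Along a subsequence they converge uniformly on $O$ to a continuous function $\psi$, and $J_n$ shrinks to a point $r_0$. Now $\psi=0$ on $\{u<r_0\}$, $\psi=1$ on $\{u>r_0\}$, and $\psi$ is constant on $\{u=r_0\}$. A continuous function with finitely many values is constant on the connected set $O$. But $\psi=0$ where $u$ attains its minimum on $O$, and $\psi=1$ where it attains its maximum. This contradiction proves Step 3.

\emph{Step 4: conclusion}. Let $\gamma$ be a H\"older exponent of $C$, and fix $r>4d/\gamma$. Each $\Phi_F=\langle A_F,w\rangle$ is $\gamma$--H\"older in $y$, locally uniformly in $\xi$. By Step 3, at each point of $E_0\times Q$ there are words $F_1,\dots,F_r$ such that Step 1 applies to $\Phi=(\Phi_{F_1},\dots,\Phi_{F_r})$. Countably many of the resulting neighborhoods cover $E_0\times Q$. Every $\xi\in E_0$ that violates (\ref{sidon}) lies in one of the corresponding null sets $\mathcal{Z}$.
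\end{proof}

Identity (\ref{sym}) in the next proof is the relation between brackets of functions and symmetric products of their gradients that is familiar from gradient control systems \cite{CSC}.

\begin{lemma}\label{l3}
Let $\xi$ and $\wt\xi$ be resolving for $C$ and $\wt C$ on two regional maps. Suppose that every word has the same value at $(C,\xi)$ and at $(\wt C,\wt\xi)$. Then there is a homeomorphism $\sigma:D\to\wt D$ that carries $\mu|_{B_i}$ to $\wt\mu|_{\wt B_i}$ for each $i$ and satisfies $\wt C(\sigma x,\sigma y)=C(x,y)$.
\end{lemma}

\begin{proof}
Let $F\in\mathcal{A}$. Differentiating $[F,F]=\langle A_F,CA_F\rangle$ gives $\nabla[F,F][e]=2\nabla^2F[e,u_F]$. Differentiating $u_F(x)=\nabla F[C_x]$ gives $\nabla u_F[e](x)=\nabla^2F[C_x,e]$. Taking $e=C_x$ in the first formula and $e=u_F$ in the second, we obtain
\begin{equation}
\nabla u_F[u_F]=\tfrac12u_{[F,F]}.\label{sym}
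\end{equation}

We claim that, for $G,F_1,\dots,F_k\in\mathcal{A}$, the functional $\nabla^kG[u_{F_1},\dots,u_{F_k}]$ is the value of an element $S_k(G;F_1,\dots,F_k)$ of $\mathcal{A}$ that depends on neither the map nor the kernel. For $k=0$ this is clear. Assume it for $k$, and differentiate $S_k(G;F,\dots,F)$ in the direction $u_F$. By (\ref{sym}), we may take
\[
S_{k+1}(G;F,\dots,F)=\big[S_k(G;F,\dots,F),F\big]-\tfrac k2\,S_k\big(G;[F,F],F,\dots,F\big).
\]
Since $\nabla^{k+1}G$ is symmetric and $F\mapsto u_F$ is linear, polarization gives the claim for $k+1$. In particular,
\begin{align}
S_k(M_i;F_1,\dots,F_k)&=\int_{B_i}\prod_{j=1}^ku_{F_j}\,d\mu,\label{mom1}\\
S_k([M_0,M_0];F_1,\dots,F_k)&=\iint C(x,y)\prod_{j=1}^k\big(u_{F_j}(x)+u_{F_j}(y)\big)\,\mu(dx)\mu(dy).\label{mom2}
\end{align}

By (\ref{mom1}), the image of $\mu|_{B_i}$ under $U$ and the image of $\wt\mu|_{\wt B_i}$ under $\wt U$ have the same moments. They have compact support in $\R^{\mathcal{W}}$, so they are equal by the Stone--Weierstrass theorem. Summing over $i$ and taking supports gives $U(D)=\wt U(\wt D)$. By (\ref{sidon}) both maps are injective. Hence $\sigma=\wt U^{-1}\circ U$ is a homeomorphism with the required action on the measures.

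By (\ref{mom2}), the symmetric continuous function $C(x,y)-\wt C(\sigma x,\sigma y)$ is orthogonal in $L^2(\mu\otimes\mu)$ to all polynomials in the coordinates of $U(x)+U(y)$. By (\ref{sidon}) these polynomials separate unordered pairs, so they are dense among the symmetric continuous functions on $D\times D$. The function therefore vanishes.
\end{proof}

The first step of the last proof is the uniqueness argument for uniformly distributed measures \cite{Chr}.

\begin{lemma}\label{l4}
Let $\sigma:D\to\wt D$ be a homeomorphism that carries $\mu$ to $\wt\mu$ and satisfies $\wt C(\sigma x,\sigma y)=C(x,y)$. Then $\sigma$ is affine, and $\wt\xi\circ\sigma=\xi-\log|\det\sigma|$.
\end{lemma}

\begin{proof}
Dividing by the square roots of the diagonal values gives $\wt c(\sigma x-\sigma y)=c(x-y)$. By invariance of domain, $\sigma$ maps interior points to interior points. Let $R$ exceed the diameters of $D$ and $\wt D$, and put
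\[
V_\varepsilon=\{z:\ |z|\leq R,\ c(z)>1-\varepsilon\}.
\]
Define $\wt V_\varepsilon$ likewise. Strict positive definiteness gives $c(z)<1$ for $z\neq0$, so these neighborhoods of zero shrink to $\{0\}$ as $\varepsilon\to0$.

For an interior point $x$ and small $\varepsilon$, the map $\sigma$ sends $x+V_\varepsilon$ onto $\sigma x+\wt V_\varepsilon$. Comparing the masses of these sets gives
\[
e^{\xi(x)-\wt\xi(\sigma x)}=\lim_{\varepsilon\to0}|\wt V_\varepsilon|/|V_\varepsilon|=:\rho,
\]
which does not depend on $x$. Consequently $\int_{\wt D}g(y)\,dy=\rho\int_Dg(\sigma x)\,dx$ for continuous $g$.

We now smooth the kernels. Let $\gamma$ be a common H\"older exponent of $c$ and $\wt c$, and fix an even integer $n$ with $n\gamma>d+2$. Put $k=(c-1+\varepsilon)1_{V_\varepsilon}$, and define $\wt k$ likewise. Fix a closed ball $O$ in the interior of $D$. Choose $\varepsilon$ so small that $n$ steps in $V_\varepsilon$ from $O$ stay in $D$, and $n$ steps in $\wt V_\varepsilon$ from $\sigma(O)$ stay in $\wt D$. A change of variables in the $n$--fold convolution gives
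\begin{equation}
\wt k^{*n}(\sigma x-\sigma y)=\rho^{\,n-1}k^{*n}(x-y),\qquad x,y\in O.\label{conv}
\end{equation}

The function $k$ is even, nonnegative, compactly supported and $\gamma$--H\"older. So $\widehat k$ is real, positive near zero, and $O(|\omega|^{-\gamma})$. Hence $\widehat k^{\,n}\geq0$ has a finite second moment, and as $z\to0$,
\[
\rho^{\,n-1}\big(k^{*n}(0)-k^{*n}(z)\big)=\frac{\rho^{\,n-1}}{(2\pi)^d}\int(1-\cos\omega\cdot z)\,\widehat k(\omega)^n\,d\omega=|z|_1^2\,(1+o(1)),
\]
where $|\cdot|_1$ is a norm coming from an inner product. In the same way, $\wt k^{*n}(0)-\wt k^{*n}(z)=|z|_2^2(1+o(1))$ for another such norm. By (\ref{conv}),
\[
|\sigma x-\sigma y|_2\,/\,|x-y|_1\to1\qquad\mbox{uniformly as }|x-y|\to0\mbox{ in }O.
\]

Subdividing segments shows that $\sigma$ does not increase distances on $O$. The same holds for $\sigma^{-1}$ on any ball contained in $\sigma(O)$. Near the center of $O$, the map $\sigma$ is thus an isometry between Euclidean spaces, and so it is affine there. The interior of $D$ is connected and dense, so $\sigma$ is affine on $D$. Finally $\rho=|\det\sigma|$, which gives the last assertion.
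\end{proof}

\end{document}
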